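\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\WMMS}{\mathsf{WMMS}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Weighted Maxmin Share Guarantees for Additive Chores\\
in Polynomial Time, for Every Share Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores to agents with additive costs and
asymmetric shares. For a share vector $\bm{s}$, let $\Gamma(\bm{s})$ be the best
approximation to the weighted maxmin share (WMMS) that can be guaranteed whatever the
costs are. We prove that, for every fixed $\eps>0$, a $(1+\eps)\Gamma(\bm{s})$-WMMS
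allocation can be computed in deterministic polynomial time. The number of agents and
their shares are part of the input, and the algorithm need not know $\Gamma(\bm{s})$.
Thus every worst-case existence theorem for WMMS, however it is proved, yields a
polynomial-time algorithm with essentially the same ratio. The previous general method
lost a factor of $2$. In contrast, we show that the optimal WMMS ratio of a single
instance has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$,
even with two distinct shares and a common ranking of the chores.
\end{abstract}

\section{Introduction}

We consider agents who must divide a set of indivisible chores and who are responsible
for different fractions of the work. The maxmin share (MMS) \cite{Budish} is the
standard share-based benchmark for symmetric agents. It was extended to asymmetric
agents by Farhadi et al.\ \cite{Farhadi} for goods and by Aziz, Chan and Li \cite{ACL}
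for chores. The resulting \emph{weighted maxmin share (WMMS)} is what an agent could
insist on if everybody had her costs and the chores were split as nearly as possible in
proportion to the shares.

Exact WMMS allocations need not exist. Aziz, Chan and Li therefore asked which
approximation factors can be guaranteed, and whether they can be achieved efficiently.
The best factor, which we call $\Gamma(\bm{s})$, depends strongly on the share vector
$\bm{s}$. It tends to $1$ for many agents with equal shares \cite{Lin}, and it is at
most $(1+\sqrt3)/2$ for two agents \cite{WLL}. Its supremum over all share vectors lies
between $e$ and $4.125$ \cite{NER}. For most share vectors its value is unknown.

The only general way we know of to turn an existence bound into an algorithm is to round
an assignment linear program, which doubles the factor \cite{ACL,LWX}. This is the
factor $2$ of scheduling on unrelated machines, a problem in which a loss below $3/2$ is
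NP-hard to achieve \cite{LST}. This leads to the question of the present paper.
\emph{For arbitrary shares, is there a gap between the WMMS guarantees that exist and
those that can be achieved in polynomial time?}

\subsection*{Contributions}

We show that for additive costs there is no constant-factor gap. For every fixed
$\eps>0$, one deterministic polynomial-time algorithm returns a
$(1+\eps)\Gamma(\bm{s})$-WMMS allocation for every share vector $\bm{s}$ and any number
of agents (Theorem~\ref{thm:main}). Up to the factor $1+\eps$, no algorithm has a better
worst-case ratio on any share vector, whatever its running time. More generally, the
agents may be promised different factors. Any vector of factors that can be met for all
costs can be met within $1+\eps$ in polynomial time (Theorem~\ref{thm:vector}).

We also show that the worst case over costs is essential. The optimal ratio of a given
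instance, the OWMMS ratio of \cite{ACL}, is NP-hard to approximate within some constant
greater than $1$. This holds even with two distinct shares and a common ranking of the
chores (Theorem~\ref{thm:hard}).

The proof must therefore use the fact that good allocations exist for \emph{other}
instances with the same shares. We apply this fact to instances in which one agent's
cost function is copied to all agents with a similar share. Averaging their allocations
gives a fractional allocation that is spread thinly over the agents. We round it with a
logarithmic error. The Steinitz lemma then shows that the error can be removed by
changing logarithmically many bundles, and a dynamic program finds the change.

We do not determine the value of $\Gamma(\bm{s})$ or of its supremum. The degree of the
polynomial is doubly exponential in a power of $1/\eps$, so the algorithm is of
theoretical interest.

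\section{Related Work}

Aziz, Chan and Li \cite{ACL} proved that $\Gamma(\bm{s})\le n$ for $n$ agents and gave a
$(4+\eps)$-approximation to the OWMMS ratio. Wang, Li and Lu \cite{WLL} improved the
existence bound to $O(\log n)$. Constant bounds are due to Li, Wang and Xing \cite{LWX}
and to Seddighin and Seddighin \cite{SS}. The former also determined $\Gamma(\bm{s})$
for two agents, and showed how to compute a $(2\alpha+\eps)$-WMMS allocation whenever an
$\alpha$-WMMS allocation exists. Nguyen, Elbassioni and Rothe \cite{NER} gave a
polynomial-time $4.12424$-WMMS algorithm and the lower bound $e$.

The closest earlier result concerns equal shares. Lin et al.\ \cite{Lin} compute a
$(1+\eps)$-MMS allocation in polynomial time when $n$ is sufficiently large, and Aziz et
al.\ \cite{ARSW} approximate the optimal MMS ratio within $1+\eps$ for fixed $n$.
Together these give Theorem~\ref{thm:main} for equal shares. They also give an
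approximation scheme for the optimal ratio of each instance with equal shares, although
a fully polynomial scheme is impossible unless $\mathrm{P}=\mathrm{NP}$ \cite{GS}.
Theorem~\ref{thm:hard} shows that this route is closed once the shares differ.

We use several classical tools. Our rounding lemma adapts the grouping and halving method
of Karmarkar and Karp \cite{KK}, in the prefix form used in \cite{EPR}. It treats small
chores as Shmoys and Tardos \cite{ST} do. The use of the Steinitz lemma to find a nearby
integer solution follows Eisenbrand and Weismantel \cite{EW}.

\section{Preliminaries}

\subsection{Setting}

Write $[k]=\{1,\dots,k\}$. An instance $\cI=(N,M,\bm{s},\bm{c})$ has agents $N=[n]$ and
chores $M=[m]$. Agent $i$ has a share $s_i>0$, with $\sum_i s_i=1$, and a nonnegative
additive cost function $c_i$. (The valuations of \cite{ACL} are $-c_i$.) Inputs to
algorithms are rational numbers written in binary. An allocation is a partition
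$X=\langle X_1,\dots,X_n\rangle$ of $M$, and $\Pi(M)$ is the set of allocations. A cost
function is \emph{ordered} if $c(1)\ge\dots\ge c(m)$. An instance is ordered if all its
cost functions are.

\subsection{WMMS Fairness}

\begin{definition}[Weighted MMS \cite{ACL}]
The weighted maxmin share of agent $i$ is
\[
\WMMS_i=s_i\min_{X\in\Pi(M)}\max_{k\in N}\frac{c_i(X_k)}{s_k}.
\]
An allocation $X$ is $\alpha$-WMMS if $c_i(X_i)\le\alpha\WMMS_i$ for all $i\in N$.
\end{definition}

Call a cost function $c$ \emph{$\lambda$-packable} if some partition $X$ satisfies
$c(X_k)\le\lambda s_k$ for all $k$. This property does not refer to a particular agent:
any agent $i$ whose cost function is $\lambda$-packable has $\WMMS_i\le\lambda s_i$. We
need two closure properties. The second is essentially the factor $2$ between preemptive
and non-preemptive schedules on uniform machines \cite{Woe}.

\begin{lemma}\label{lem:pack}
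(a) If $c$ is $\lambda$-packable and $c'$ is $\lambda'$-packable, then the additive
function with chore costs $\max\{c(j),c'(j)\}$ is $(\lambda+\lambda')$-packable.
(b) An average of ordered $1$-packable functions is $2$-packable.
\end{lemma}

\begin{proof}
For (a), place each chore according to the partition of a function that attains its
maximum.

For (b), let $W_j$ be the sum of the $\min\{j,n\}$ largest shares. In any partition the
first $j$ chores occupy at most $j$ bundles. Hence $c([j])\le W_j$ for every
$1$-packable $c$, and the same holds for the average $\bar c$. Insert the chores in
order into bins of capacities $2s_1,\dots,2s_n$. If chore $j$ fits in none of the
$\min\{j,n\}$ largest bins, summing over these bins gives
$\bar c([j-1])+j\,\bar c(j)>2W_j$. This is impossible, since
$j\,\bar c(j)\le\bar c([j])\le W_j$.
\end{proof}

\section{Optimal WMMS Fairness}

The \emph{OWMMS ratio} $\alpha^*(\cI)$ is the least $\alpha\ge1$ for which $\cI$ has an
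$\alpha$-WMMS allocation \cite{ACL}. One might hope to approach this ratio on every
instance. The following theorem, proved in the appendix, rules that out unless
$\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
There is a constant $\delta>0$ such that it is NP-hard to distinguish
$\alpha^*(\cI)=1$ from $\alpha^*(\cI)\ge1+\delta$. This holds for ordered instances with
two distinct shares, in the ratio $4:1$.
\end{theorem}

We therefore compare with the best promise that can be made to agents with given shares
before their costs are known.

\begin{definition}[Optimal guarantee]
A positive vector $\bm{\alpha}=(\alpha_1,\dots,\alpha_n)$ is \emph{achievable} for
$\bm{s}$ if every instance with share vector $\bm{s}$ has an allocation with
$c_i(X_i)\le\alpha_i\WMMS_i$ for all $i$. The \emph{optimal guarantee} $\Gamma(\bm{s})$
is the supremum of $\alpha^*(\cI)$ over all instances with share vector $\bm{s}$.
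\end{definition}

The vector $(\alpha,\dots,\alpha)$ is achievable for every $\alpha\ge\Gamma(\bm{s})$.
Giving all chores to an agent with the largest share shows that $\Gamma(\bm{s})\le n$.

\section{Approximation Algorithms}

Fix $\eps\le1/2$ with $1/\eps$ an integer. We are given an instance and a target vector
$\bm{\alpha}$. We first round a linear program so that only logarithmically many chores
are left over. Cheap leftover chores can be absorbed by agents with large budgets, but
expensive chores must be allocated without any leftover. We do this in two different
ways, according to whether there are few or many absorbing agents.

\subsection{Budgets}\label{sec:budgets}

If some agent has $c_i(M)=0$, we give her all chores. Otherwise, note that $\WMMS_i/s_i$
is the optimal makespan of jobs of sizes $c_i(j)$ on machines of speeds $s_k$. The scheme
of Hochbaum and Shmoys \cite{HS} computes, in polynomial time, a schedule whose makespan
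is at most $1+\eps$ times this value. We divide $c_i$ by that makespan. Afterwards
\begin{equation}\label{eq:norm}
c_i\text{ is $1$-packable}\qquad\text{and}\qquad s_i\le(1+\eps)\WMMS_i .
\end{equation}

By a standard reduction \cite{BL,BK}, we may sort each agent's costs and assume that the
instance is ordered. Indeed, given an allocation of the sorted instance, let the owners
of chores $m,m-1,\dots,1$ in turn pick their cheapest remaining original chore. No
agent's cost increases.

The \emph{budget} $b_i$ is the least integer power of $1+\eps$ that is at least
$(1+\eps)(1+3\eps)\alpha_is_i$. We use achievability only through the following
immediate consequence.
\begin{quote}
$(*)$ If $\bm{\alpha}$ is achievable and each agent $i$ is given any
$(1+\eps)(1+3\eps)$-packable function $c'_i$, then some allocation satisfies
$c'_i(X_i)\le b_i$ for all $i$.
\end{quote}
Our goal is an allocation with $c_i(X_i)\le(1+4\eps)b_i$ for all $i$. We call such an
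allocation \emph{good}.

The following constants depend only on $\eps$:
\begin{gather*}
q=2/\eps^4,\qquad \kappa=1+\lceil\log_{1+\eps}q\rceil,\qquad d=4\kappa^2+1,\qquad
C_0=(2dq+1)^d,\\
C=10q^2dC_0,\qquad K_1=4C\cdot2^{8C\kappa^2},\qquad K=20K_1/\eps^4 .
\end{gather*}
Put $D=1+\lceil\log_{1+\eps}(m+n)\rceil$ and $E=20qD$. The number $E$ will bound the
rounding error. Since $E=O(\log(m+n))$, time $2^{O(E)}$ is polynomial.

Let $t$ be the largest positive number such that
\begin{equation}\label{eq:t}
\sum_{i\in N}\lfloor\eps b_i/t\rfloor\ge E .
\end{equation}
It is the $E$-th largest of the numbers $\eps b_i/k$ with $i\in N$ and $k\in[E]$,
counted with multiplicity. The \emph{absorbers} are the agents in
$P=\{i:b_i\ge\eps t\}$. An agent is \emph{heavy} if $b_i\ge2t/\eps$. Inequality
\eqref{eq:t} fails for $2t$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Therefore
\begin{equation}\label{eq:heavy}
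\sum_{i\text{ heavy}}b_i\le4Et/\eps .
\end{equation}

\subsection{Rounding}

This subsection applies to any ordered cost functions $c_i$ and any capacities
$0\le u_i\le b_i$. A pair $(i,j)$ is \emph{large} if $c_i(j)>b_i/q$, and \emph{small}
otherwise. A \emph{configuration} of agent $i$ consists of a set $A$ of her large chores
and a vector $y\in[0,1]^M$ supported on her small chores, such that
$c_i(A)+\sum_jc_i(j)y_j\le u_i$. Note that $|A|<q$.

A \emph{fractional allocation} gives each agent a finitely supported distribution over
her configurations. The \emph{mass} $x_{ij}$ of a pair is the expected amount of chore
$j$ held by agent $i$. The mass of chore $j$ is $\sum_ix_{ij}$.

Fractional allocations whose masses satisfy given linear constraints can be found by
linear programming. For each $i$ and $A$ with $c_i(A)\le u_i$, use a variable
$p_{iA}\ge0$ and, for each small chore $j$, a variable $y_{iAj}\in[0,p_{iA}]$. The
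constraints are
\[
\sum_Ap_{iA}=1,\qquad \sum_jc_i(j)\,y_{iAj}\le p_{iA}\bigl(u_i-c_i(A)\bigr).
\]
The masses are linear in these variables, and the program has polynomial size because
$q$ is a constant.

\begin{lemma}\label{lem:round}
Let $Z=[h]$ be a possibly empty prefix of $M$. Suppose we are given a fractional
allocation in which every chore outside $Z$ has mass $1$, and every pair of positive
mass in $N\times Z$ is large. Fix any linear order of the latter pairs. In polynomial
time we can select some of these pairs, called \emph{tickets}, and disjoint bundles
$Y_i\subseteq M\setminus Z$, such that:
\begin{enumerate}
\item[(a)] the tickets of agent $i$ and her bundle $Y_i$ together cost her at most
$u_i+2\eps b_i$;
\item[(b)] the bundles $Y_i$ cover all but at most $E$ chores of $M\setminus Z$;
\item[(c)] in every interval of the order, the number of tickets differs from the mass
by at most $E$.
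\end{enumerate}
\end{lemma}

\begin{proof}
Extend the order by appending the large pairs whose chore is outside $Z$, sorted by
chore. Let $F(j)\le m$ be the mass of small pairs whose chore is in $[j]$. For each
integer $k\ge0$, mark the first $j$ with $F(j)\ge(1+\eps)^k$, if there is one. There are
at most $D$ marks.

Call an agent \emph{undecided} if her distribution has more than one configuration.
Suppose there are $r\ge4(D+1)$ undecided agents. Their large pairs have total mass at
most $qr$, and each has mass at most $1$. So we can cut the order into at most $r/4+1$
consecutive groups, in each of which the undecided agents have mass at most $4q+1$.

Consider all reweightings of the current configurations of the undecided agents that
preserve each agent's total probability, the mass of each group, and the value of $F$ at
each mark. They form a nonempty polytope defined by nonnegativity and at most
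$r+(r/4+1)+D$ equations. Move to a vertex of this polytope. It has at most that many
positive coordinates, so at most $r/4+1+D\le r/2$ agents remain undecided. Only the two
groups at the ends of an interval can affect its mass. Hence the mass of any interval
changes by at most $2(4q+1)\le10q$.

After at most $\log_2n\le D$ such rounds, fewer than $4(D+1)\le8D$ agents are undecided.
Each of them discards all her large chores and keeps her expected vector of small
chores. Now every agent $i$ has a single configuration $(A_i,y_i)$. In total, the mass
of any interval has changed by at most $18qD\le E-1$. Take as tickets the pairs $(i,j)$
with $j\in A_i\cap Z$. This proves (c).

Next we give the agents \emph{claims} on chores outside $Z$, with repetitions allowed.
Agent $i$ has one claim on each chore of $A_i\setminus Z$. She also has claims on small
chores, exactly $\lceil(1+\eps)\sum_{k\le j}y_{ik}\rceil$ of which lie in $[j]$, for
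each $j$. Her first small claim costs at most $b_i/q\le\eps b_i$. Costs are ordered, so
each later small claim costs at most as much as the preceding unit of mass of
$(1+\eps)y_i$. Thus her tickets and claims together cost at most $u_i+2\eps b_i$.

The values at the marks were preserved. So whenever the original value $F(j)$ is at
least $1$, the final small mass in $[j]$ is at least $F(j)/(1+\eps)$. In all cases $[j]$
therefore contains at least $F(j)-1$ small claims. Adding the large claims, for each
$j>h$ there are at least $j-h-E$ claims in $\{h+1,\dots,j\}$.

Sort all claims by chore. For $1\le k\le m-h-E$, give chore $h+E+k$ to the holder of the
$k$-th claim. That claim is on a chore of index at most $h+E+k$, so her cost does not
increase. The resulting bundles $Y_i$ satisfy (a) and (b).
\end{proof}

\subsection{Few Absorbers}

With few absorbers there are also few expensive chores, and we can allocate them by
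enumeration.

\begin{lemma}\label{lem:few}
Suppose $|P|\le KE$. There is a polynomial-time procedure that either returns a good
allocation or rejects. It does not reject if $\bm{\alpha}$ is achievable.
\end{lemma}

\begin{proof}
Let $Z$ be the set of chores that cost more than $t$ to some agent. It is a prefix of
$M$, and a single agent finds all its chores more costly than $t$. Hence
$t\mathbf{1}_Z$ is $1$-packable. By Lemma~\ref{lem:pack}(a), each function
$\max\{c_i,\eps t\mathbf{1}_Z\}$ is $(1+\eps)$-packable.

If $\bm{\alpha}$ is achievable, $(*)$ gives an allocation $X^*$ that respects the
budgets under these raised costs. In $X^*$, only absorbers receive chores of $Z$. By
\eqref{eq:heavy},
\[
|Z|\le\sum_{i\in P}\frac{b_i}{\eps t}\le\frac{(4+2K)E}{\eps^2}.
\]
We reject if $Z$ is larger than this bound.

Otherwise we enumerate all vectors $(\ell_i)$ with
$\ell_i\in\{0,\eps b_i,2\eps b_i,\dots,b_i\}$ for $i\in P$ and $\ell_i=0$ for
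$i\notin P$. There are $2^{O(E)}$ of them. For each vector we look for two objects:
\begin{itemize}
\item an allocation of $Z$ in which agent $i$ has cost at most $\ell_i+\eps b_i$, by
dynamic programming over the agents and the $2^{O(E)}$ subsets of $Z$;
\item a fractional allocation with capacities $u_i=b_i-\ell_i$, in which chores have
mass $0$ in $Z$ and mass $1$ outside $Z$.
\end{itemize}
We reject if no vector has both. If $X^*$ exists, both objects exist when $\ell_i$ is
$c_i(X^*_i\cap Z)$ rounded down to a multiple of $\eps b_i$.

Given both objects, apply Lemma~\ref{lem:round} to the second. At most $E$ chores
remain, and each costs at most $t$ to everybody. By \eqref{eq:t} we can distribute them
at an extra cost of at most $\eps b_i$ to agent $i$. Her total is at most
$(\ell_i+\eps b_i)+(b_i-\ell_i+2\eps b_i)+\eps b_i=(1+4\eps)b_i$.
\end{proof}

\subsection{Many Absorbers}\label{sec:many}

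Now suppose $|P|>KE$. In this subsection, $Z$ is the prefix of chores that cost more
than $\eps^2t$ to some agent. It may be far too large for enumeration. Let $\bar c$ be
the average of the functions $c_i$ over $i\in P$. Define $c'_i(j)$ to be
\[
\max\{c_i(j),\ \eps\bar c(j),\ \eps^3t\,\mathbf{1}_Z(j)\},
\]
rounded up to an integer power of $1+\eps$ when $j\in Z$. These functions are ordered.
As before, $\eps^2t\mathbf{1}_Z$ is $1$-packable, so by Lemma~\ref{lem:pack} they are
$(1+\eps)(1+3\eps)$-packable. From now on, configurations refer to the costs $c'_i$ and
the capacities $u_i=b_i$.

An agent is \emph{light} if $b_i<\eps^3t$, and \emph{medium} if she is neither light nor
heavy. Every chore of $Z$ now costs at least $\eps^3t$. So every allocation within the
budgets, integral or fractional, has the following properties.
\begin{itemize}
\item Light agents hold no chores of $Z$.
\item A medium agent holds fewer than $q$ chores of $Z$, and these are large for her.
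\item By \eqref{eq:heavy}, the heavy agents together hold at most $2qE$ chores of $Z$.
\end{itemize}

Medium agents with equal budgets form a \emph{class}. The interval $[\eps^3t,2t/\eps)$
contains at most $\kappa$ powers of $1+\eps$, so there are at most $\kappa$ classes. Let
$n_i$ be the size of the class of agent $i$. The next lemma is where we copy cost
functions.

\begin{lemma}\label{lem:spread}
If $\bm{\alpha}$ is achievable, there is a fractional allocation in which every chore
has mass $1$, and $x_{ij}\le1/n_i$ for every medium agent $i$ and every chore $j$.
\end{lemma}

\begin{proof}
Independently for each class, choose a uniformly random representative $r$, and give the
function $c'_r$ to all members of the class. Every other agent $i$ keeps $c'_i$. For each
outcome, fix an allocation within the budgets, as provided by $(*)$.

An agent who is not medium takes the distribution of her own bundle. For a medium agent
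$i$ in class $G$, condition on $i$ being the representative of $G$, and take the bundle
of a uniformly random member of $G$. All members have budget $b_i$, so this bundle is a
configuration of $i$. Moreover,
\[
x_{ij}=\frac1{|G|}\Pr[\,j\text{ is allocated to a member of }G\mid i\text{ represents }G\,]
\le\frac1{n_i}.
\]
The sum over $i\in G$ is the unconditional probability that $j$ is allocated to a member
of $G$. Hence every chore has mass $1$.
\end{proof}

We find such a fractional allocation by linear programming, and reject if there is none.
Before rounding it, we cut $Z$ into a constant number of blocks, each of which looks
uniform to most members of every class.

\paragraph{Blocks.}
A \emph{breakpoint} of a medium agent $i$ is an index $j\in Z$, $j\ge2$, such that
$c'_i(j)\le b_i$ and $c'_i(j)<c'_i(j-1)$. We give it weight $1/n_i$, and we count
breakpoints of different agents separately. Each agent has at most $\kappa$ breakpoints,
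so the total weight is at most $\kappa^2$.

A breakpoint is \emph{interior} to an interval if it lies in the interval but not at its
first index. Scan $Z$ from left to right, and start a new \emph{block} whenever
extending the current one would raise its interior weight above $1/4$. Each new block
after the first accounts for weight more than $1/4$, namely the weight at its first
index and in the interior of the previous block. So there are at most $d$ blocks, each
of interior weight at most $1/4$.

The \emph{depth} of an interior breakpoint at index $\rho$ of a block $B$ is
$\max B-\rho+1$. Define
\[
g(\ell)=\sum_{\text{interior breakpoints of depth at most }\ell}
\text{depth}\times\text{weight},
\]
where the sum runs over all blocks.

\begin{lemma}\label{lem:scale}
We can compute an integer $L$ with $4CE\le L\le K_1E$ and $C\,(g(L)+E)\le L/2$.
\end{lemma}

\begin{proof}
Let $L_k=4CE\cdot2^k$. For any depth $\lambda$ we have
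$\sum_{k\ge0:\,L_k\ge\lambda}\lambda/L_k\le2$. Hence
$\sum_{k\ge0}g(L_k)/L_k\le2\kappa^2$. Some $k<8C\kappa^2$ therefore has
$g(L_k)\le L_k/(4C)$. Take $L=L_k$.
\end{proof}

\paragraph{Tickets.}
Delete the chores of $Z$ from the configurations of the heavy agents. Every remaining
pair $(i,j)$ of positive mass with $j\in Z$ belongs to a medium agent, is large, and
satisfies $c'_i(j)\le b_i$.

For such a pair, let $B$ be the block of $j$, and let $\rho$ be the first index of $B$
with $c'_i(\rho)=c'_i(j)$. If $\rho=\min B$, we say that the pair has depth $\infty$.
Then agent $i$ can take any chore of $B$ in place of $j$ at no extra cost. Otherwise
$\rho$ is an interior breakpoint of $i$, and the pair inherits its depth $\lambda$. Then
agent $i$ can take any of the last $\lambda$ chores of $B$ in place of $j$ at no extra
cost. At most $\lambda$ pairs inherit their depth from this breakpoint, so their total
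mass is at most $\lambda/n_i$.

Order the pairs by block, and within each block by depth. Apply Lemma~\ref{lem:round} to
obtain tickets and bundles $Y_i$. By part (c),
\begin{align}
&\text{for every finite $\ell$, each block has at most $\ell/4+E$ tickets of depth at
most $\ell$;}\label{eq:hall}\\
&\text{in total, at most $g(L)+dE$ tickets have depth at most $L$.}\label{eq:shallow}
\end{align}
Let $S_0$ consist of the heavy agents and the holders of tickets of depth at most $L$.

The number of tickets in a block need not equal its size. We correct this by giving new
bundles to a few agents.

\begin{definition}[Repair]
A \emph{repair} consists of a set $S\supseteq S_0$ of heavy and medium agents, integers
$0\le f_B\le|B|$ for the blocks $B$, and an allocation to $S$ of the last $f_B$ chores
of every block $B$, such that:
\begin{enumerate}
\item[(i)] $S$ contains at most $L/2$ medium agents, and $\sum_Bf_B\le L/2$;
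\item[(ii)] the agents outside $S$ hold exactly $|B|-f_B$ tickets in each block $B$;
\item[(iii)] the chores allocated to each $i\in S$ have $c'_i$-cost at most $b_i$.
\end{enumerate}
\end{definition}

To show that a repair exists we use the following standard consequence of the Steinitz
lemma (compare \cite{EW}). The appendix contains its short proof.

\begin{lemma}\label{lem:steinitz}
Every finite family of vectors in $\{-q,\dots,q\}^d$ with sum $v$ has a subfamily of at
most $C_0\|v\|_1$ vectors with sum $v$.
\end{lemma}

\begin{lemma}\label{lem:exists}
If $\bm{\alpha}$ is achievable, a repair exists. Whenever a repair exists, one can be
found in polynomial time.
\end{lemma}

\begin{proof}
By $(*)$ there is an allocation $X^*$ with $c'_i(X^*_i)\le b_i$ for all $i$. We use
vectors in $\mathbb{Z}^d$ indexed by the blocks, padded with zeros if necessary. Let $z$
list the block sizes. Let $a^*_i$ count the chores of $X^*_i$ in each block, and let
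$a_i$ count the tickets of agent $i$ in each block. Then $\sum_ia^*_i=z$. By
Lemma~\ref{lem:round}(c) and the bound on the deleted mass,
$\|z-\sum_ia_i\|_1\le dE+2qE$.

Put $v=\sum_{i\notin S_0}(a^*_i-a_i)$. The heavy agents have no tickets, and they hold
at most $2qE$ chores of $Z$ in $X^*$. By \eqref{eq:shallow}, $S_0$ contains at most
$g(L)+dE$ medium agents, and each has $\|a^*_i-a_i\|_1\le2q$. Therefore
\[
\|v\|_1\le(dE+2qE)+2qE+2q\,(g(L)+dE)\le7qd\,(g(L)+E).
\]
Only medium agents contribute to $v$. Lemma~\ref{lem:steinitz} gives a set $S_1$ of at
most $C_0\|v\|_1$ medium agents outside $S_0$ whose differences $a^*_i-a_i$ sum to $v$.
For $S=S_0\cup S_1$ we obtain
\[
\sum_{i\notin S}a_i=\sum_{i\notin S}a^*_i .
\]

Let $f_B$ be the number of chores of $B$ that $X^*$ gives to $S$. The last equation is
(ii). The set $S$ contains at most $8qdC_0(g(L)+E)$ medium agents, and
\[
\sum_Bf_B\le2qE+8q^2dC_0\,(g(L)+E).
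\]
Both bounds are at most $C(g(L)+E)\le L/2$, which gives (i). Finally, in each block $B$
replace the $f_B$ chores held by $S$ with the last $f_B$ chores of $B$, preserving their
order. No index decreases, so no cost increases. This gives (iii).

To find a repair, enumerate the at most $(L+1)^d$ choices of $(f_B)$. Each choice
specifies a set of at most $L/2$ chores. Process the agents one at a time, deciding
whether the agent joins $S$ and, if so, which of these chores she takes within her
budget. Agents of $S_0$ must join, and light agents may not. A dynamic program only has
to record the subset of chores already taken, the number of medium agents in $S$, and
the number of tickets held outside $S$ in each block. There are at most
$2^{L/2}(L+1)(m+1)^d$ states, and at most $2^{L/2}+1$ choices at each step. Both numbers
are polynomial, because $L\le K_1E$.
\end{proof}

\begin{lemma}\label{lem:finish}
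From any repair, a good allocation can be computed in polynomial time.
\end{lemma}

\begin{proof}
We first allocate $Z$. The agents of $S$ take the chores that the repair gives them. In
each block $B$, we match the $|B|-f_B$ tickets of the other agents to the first
$|B|-f_B$ chores. A ticket of infinite depth accepts all of these chores. A ticket of
finite depth $\ell$ has $\ell>L$, since $S\supseteq S_0$, and it accepts the last
$\ell-f_B$ of them. For $\ell>L$, \eqref{eq:hall} bounds the number of tickets of depth
at most $\ell$ by
\[
\ell/4+E\le\ell/2\le\ell-f_B .
\]
The sets of accepted chores are nested, so Hall's condition holds and a perfect matching
exists.

Each agent $i\notin S$ also takes $Y_i$. At this point every agent $i$ has $c'_i$-cost,
and hence $c_i$-cost, at most $(1+2\eps)b_i$.

Let $R\subseteq M\setminus Z$ be the set of chores still unallocated. It consists of the
bundles $Y_i$ for $i\in S$ and at most $E$ further chores. Since $c'_i\ge\eps\bar c$, we
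have $\bar c(Y_i)\le2b_i/\eps$. By \eqref{eq:heavy} and (i),
$\sum_{i\in S}b_i\le4Et/\eps+Lt/\eps\le2Lt/\eps$. Thus
\[
\bar c(R)\le E\eps^2t+4Lt/\eps^2\le5Lt/\eps^2 .
\]
Let $P'$ be the set of absorbers with $c_i(R)\le2\bar c(R)$. By Markov's inequality,
$|P'|\ge|P|/2\ge KE/2$. Deal the chores of $R$ cyclically to $P'$, in increasing order of
index. An agent's first chore costs her at most $\eps^2t$, because it lies outside $Z$.
Each later chore costs her at most the average of the $|P'|$ chores dealt just before
it. Her extra cost is therefore at most
\[
\eps^2t+\frac{c_i(R)}{|P'|}\le\eps^2t+\frac{20Lt}{\eps^2KE}\le2\eps^2t\le2\eps b_i .
\]
The resulting allocation is good.
\end{proof}

\subsection{General Shares}

Algorithm~\ref{alg:main}, denoted $\mathsf{RoundRepair}$, combines the two cases.

\begin{algorithm}[htbp]
\caption{$\mathsf{RoundRepair}$ - An Algorithm for Any Achievable Guarantee}
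\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Instance $(N,M,\bm{s},\bm{c})$, target vector $\bm{\alpha}$, precision $\eps$.
\ENSURE An allocation, or ``reject''.
\STATE Normalize and sort the costs. Compute the budgets, $t$ and $P$
(Section~\ref{sec:budgets}).
\IF{$|P|\le KE$}
\STATE Run the procedure of Lemma~\ref{lem:few}. Reject if it rejects.
\ELSE
\STATE Compute $Z$, the costs $c'_i$, the blocks and $L$ (Section~\ref{sec:many}).
\STATE Find a fractional allocation as in Lemma~\ref{lem:spread}. Reject if there is none.
\STATE Delete the heavy agents' chores in $Z$ and round by Lemma~\ref{lem:round}.
\STATE Find a repair by Lemma~\ref{lem:exists}. Reject if there is none.
\STATE Complete the allocation by Lemma~\ref{lem:finish}.
\ENDIF
\RETURN The corresponding allocation of the original chores.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vector}
For every fixed $\eps>0$ there is a deterministic polynomial-time algorithm with the
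following property. Given an instance with additive costs and a positive rational vector
$\bm{\alpha}$, it either rejects or returns an allocation with
$c_i(X_i)\le(1+\eps)\alpha_i\WMMS_i$ for all $i$. It does not reject if $\bm{\alpha}$ is
achievable for the share vector of the instance.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:round}--\ref{lem:finish}, $\mathsf{RoundRepair}$ runs in polynomial
time, does not reject an achievable vector, and returns only good allocations. By the
definition of $b_i$ and by \eqref{eq:norm}, a good allocation satisfies
\[
c_i(X_i)\le(1+4\eps)(1+\eps)^2(1+3\eps)\,\alpha_is_i\le(1+\eps)^{10}\alpha_i\WMMS_i .
\]
It remains to run the algorithm with a sufficiently small precision in place of $\eps$.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic polynomial-time algorithm that, given
an instance with additive costs, any number of agents and any share vector $\bm{s}$,
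returns a $(1+\eps)\Gamma(\bm{s})$-WMMS allocation.
\end{theorem}

\begin{proof}
Choose a rational $\eta>0$ with $(1+\eta)^2\le1+\eps$. For $k=0,1,2,\dots$, run the
algorithm of Theorem~\ref{thm:vector} with precision $\eta$ and with every $\alpha_i$
equal to $(1+\eta)^k$. Return the first allocation found. This happens no later than the
first $k$ with $(1+\eta)^k\ge\Gamma(\bm{s})$. Since $1\le\Gamma(\bm{s})\le n$, there are
$O(\log n)$ runs, and the allocation is $(1+\eta)^2\Gamma(\bm{s})$-WMMS.
\end{proof}

\section{Conclusions}

For additive chores, the best worst-case WMMS guarantee of every share vector can be
approached within any fixed factor $1+\eps$ in polynomial time. Unless
$\mathrm{P}=\mathrm{NP}$, the same is not true of the best ratio of every instance. Up
to $1+\eps$, improving the worst-case ratio of polynomial-time algorithms is therefore a
pure existence problem, both in general and for any restricted family of shares.

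Whether $\sup_{\bm{s}}\Gamma(\bm{s})=e$ remains open. It would also be interesting to
approximate the number $\Gamma(\bm{s})$ itself, to make the degree of the running time
independent of $\eps$, and to prove an analogous theorem for goods.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
We reduce from three-dimensional matching, which is NP-complete even when each element
lies in at most three triples \cite{GJ}. Let $U_1,U_2,U_3$ be disjoint sets of size $p$,
and let $\mathcal{T}\subseteq U_1\times U_2\times U_3$. We may assume that each element
lies in some triple. Number the elements $1,\dots,3p$, and put $a_v=10^v$ and
$Q=10^{3p+3}$. An integer relation $\sum_vk_va_v=0$ with all $|k_v|\le9$ forces every
$k_v$ to be $0$.

\emph{A gadget with ordered costs.}
For each $v\in U_1\cup U_2$, create chores $v^+$ and $v^-$ of sizes
$\sigma(v^\pm)=Q\pm a_v$. For each $\tau=(u,v,w)\in\mathcal{T}$, create a chore $g_\tau$
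of size $Q+a_w-a_u-a_v$. These $J\le7p$ \emph{gadget chores} have distinct sizes in
$[0.99Q,1.01Q]$.

For each $w\in U_3$, create agents $w^+$ and $w^-$, with respective targets
\[
3Q+a_w\qquad\text{and}\qquad Q-a_w+\sum_{\tau\ni w}\sigma(g_\tau).
\]
The targets sum to the total size of the gadget chores. The \emph{list} of $w^\pm$
contains $g_\tau$, $u^\pm$ and $v^\pm$ for each triple $\tau=(u,v,w)$. An agent's
\emph{provisional cost} for a chore $j$ is the least size on her list that is at least
$\sigma(j)$, or $\infty$ if there is none. When the chores are sorted by decreasing
size, these costs are ordered.

We claim that the gadget chores can be allocated within the targets if and only if
$\mathcal{T}$ has a perfect matching. Given a perfect matching, consider each of its
triples $\tau=(u,v,w)$. Give $g_\tau,u^+,v^+$ to $w^+$. Give $u^-,v^-$ and the other
chores $g_{\tau'}$ with $\tau'\ni w$ to $w^-$. Every target is met exactly.

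Conversely, provisional costs are at least sizes, and the targets sum to the total size.
Since sizes are distinct, in an allocation within the targets every agent receives only
listed chores, of total size exactly her target. Thus $w^+$ receives three chores.
Comparing coefficients of the numbers $a_v$, exactly one of them is some $g_\tau$ with
$\tau=(u,v,w)$, and the other two are $u^+$ and $v^+$. These triples form a perfect
matching.

\emph{A constant gap.}
Consider an agent with listed sizes $\sigma_1>\dots>\sigma_r$, where $r\le9$, and target
$T$. Her \emph{pattern} is the set of $k\in\mathbb{Z}_{\ge0}^r$ with
$\sum_lk_l\sigma_l\le T$. Since $1.9Q<T<4.1Q$, each such $k$ has coordinate sum at most
$4$. So only finitely many patterns occur over all inputs.

For each pattern that occurs, fix once and for all rationals
$1>\gamma_1>\dots>\gamma_r>0$ that define the same pattern with target $1$. For example,
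take the ratios $\sigma_l/T$ from one occurrence. This finite table is part of the
reduction. Let $\Delta$ be a multiple of $16$ that is a common denominator of all its
entries, and put $\delta=1/\Delta$.

Replace each provisional cost $\sigma_l$ by $\gamma_l$, and replace $\infty$ by $2$. The
costs remain ordered. A bundle that was within the target now costs at most $1$, and any
other bundle costs at least $1+\delta$.

\emph{The instance.}
Scaling all shares does not affect WMMS, so we use unnormalized shares. The $2p$ gadget
agents have share $1$. We add $J$ \emph{big agents} of share $4$. In order, the chores
are $J$ \emph{big chores}, the gadget chores, and $\Delta(4J+2p)$ \emph{fillers}. The
costs are as follows.
\begin{center}
\begin{tabular}{cc|ccc}
Agent & Share & Big chore & Gadget chore & Filler\\
\hline
big & $4$ & $4$ & $1/4$ & $0$\\
gadget & $1$ & $2$ & as above & $1/\Delta$ or $0$
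\end{tabular}
\end{center}
A gadget agent has cost $1/\Delta$ for an initial segment of the fillers, chosen so that
her total cost is $4J+2p$, and cost $0$ for the rest. The instance is ordered.

A gadget agent can put her $2J$ big and gadget chores in pairs into the bundles of share
$4$. She can then use fillers to make the cost of every bundle equal to its share. Her
WMMS is therefore $1$. A big agent can put one big chore into each bundle of share $4$,
and at most four gadget chores into each bundle of share $1$. As she has a chore of cost
$4$, her WMMS is exactly $4$.

If $\mathcal{T}$ has a perfect matching, allocate the gadget chores as above, give one
big chore to each big agent, and give the fillers to a big agent. This allocation is
$1$-WMMS.

Conversely, consider an $\alpha$-WMMS allocation with $\alpha<1+\delta\le17/16$. No
gadget agent has a big chore, and no big agent has two. So each big agent has exactly
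one big chore, and hence no gadget chore. The gadget agents thus receive all gadget
chores, each agent at cost below $1+\delta$. Their bundles are within the original
targets, so $\mathcal{T}$ has a perfect matching.
\end{proof}

\subsection{Proof of Lemma \ref{lem:steinitz}}

\begin{proof}
The Steinitz lemma \cite{GrS} states that, for any norm, a finite family of vectors in
$\mathbb{R}^d$ with norms at most $q$ and sum zero can be ordered so that every partial
sum has norm at most $dq$. We use it with the maximum norm. In a minimal nonempty
zero-sum family, the nonempty partial sums are distinct. Hence a minimal nonempty
zero-sum family in $\{-q,\dots,q\}^d$ has at most $(2dq+1)^d=C_0$ members.

Add to the given family $\|v\|_1$ signed unit vectors with sum $-v$, and partition the
result into minimal zero-sum families. Keep the families that contain an added vector.
There are at most $\|v\|_1$ of them, and the original vectors in them sum to $v$.
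\end{proof}

\end{document}
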